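# Cross-learning of Neural Networks Reduces to Sharing a Cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross-learning trains one model per task and keeps all parameter vectors within distance $\epsilon$ of a learned center. The radius is meant to interpolate between consensus and independent training. We ask what the tasks must share when the models are neural networks and $\epsilon$ tends to zero. The answer is the weights on one *cut* separating inputs from outputs. For ReLU networks with $L$ layers, tasks that share a cut are feasible at every positive radius. Conversely, all feasible tasks are within $\sqrt2(\epsilon^2/L)^{L/2}$ of cut-sharing networks of about twice the width, however large their weights. The factor two is optimal, and for nondegenerate networks the limit is exactly cut sharing at the original width. For two-layer linear networks the limit is a bound on the noncommutative rank of the task matrices. For two-layer ReLU networks we find, up to a factor of about two, the width at which the constraint becomes void. Finally, at small radii there is no local minimizer near a smooth consensus solution at which the tasks disagree.

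**Index Terms:** Multi-task learning, parameter sharing, ReLU networks, noncommutative rank.

## I. Introduction

Multi-task methods couple related models in order to pool their data. Hard sharing makes some weights identical across tasks [2], while soft sharing keeps all weights close [3]. Cerviño, Bazerque, Calvo-Fullana and Ribeiro [1] proposed a constrained form of soft sharing, called cross-learning, in which all parameter vectors lie in a ball of radius $\epsilon$ with a learned center. For two Gaussian means they showed that the error varies continuously between consensus ($\epsilon=0$) and independent, or agnostic, estimation ($\epsilon=\infty$). They then applied the method to ReLU networks. The Gaussian analysis has since been extended to many vector-valued tasks [4].

Two groups of results suggest that networks behave differently from Gaussian means. The first concerns parameter geometry. Rescaling a ReLU unit leaves the function unchanged [6], but can make it arbitrarily sensitive to its weights [7]. The remark that close weights may give distant outputs led [4], [5] to constrain outputs instead. The second group concerns adaptation from a common initialization. A sufficiently large network can emulate general learning rules with one gradient step [8], extra linear layers speed up adaptation [9], and two-layer linear models can learn a representation that convex models cannot [10]. The inductive bias of fine-tuning is studied in [11]. These works show that small changes of weights can accomplish a great deal. To our knowledge, they leave open what such changes *cannot* accomplish when the center is free, and hence what the constraint enforces.

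In this paper we answer that question. As the radius vanishes, soft sharing of all weights becomes hard sharing of a cut, whose position is chosen by the optimization. One inclusion follows from the rescaling of [6], [7]. Our main results are its converses. We first solve the illustrative case of linear networks, then treat ReLU networks of any depth, and finally draw consequences for width and for training.

## II. Problem Formulation

Inputs lie in the closed unit ball $\mathcal X\subset\mathbb R^P$ and outputs in $\mathbb R^Q$. A network with $L\ge2$ layers and hidden widths $m=(m_1,\dots,m_{L-1})$ computes $h^0=x$ and
$$
h^l=[W^lh^{l-1}+b^l]_+\quad(1\le l<L),\qquad f(x,\theta)=h^L=W^Lh^{L-1}+b^L .
$$
The vector $\theta\in\mathbb R^S$ collects all weights and biases. Task $i=1,\dots,N$ has risk $R_i(\theta)=\mathbb E_{p_i}[\ell(y,f(x,\theta))]$, where $p_i$ may be an empirical distribution. The problem of [1] is
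$$
J_{\rm CL}(\epsilon,m)=\inf_{\{\theta_i\},\theta_g}\ \sum_{i=1}^NR_i(\theta_i)\quad\text{subject to }\ \|\theta_i-\theta_g\|\le\epsilon\ \text{ for all }i. \tag{PCL}
$$
As in the algorithm of [1], the parameters are otherwise unrestricted.

Let $\mathcal F_\epsilon(m)$ be the set of tuples of functions $(f(\cdot,\theta_i))_{i\le N}$ with feasible parameters. Thus $\mathcal F_0$ is consensus and $\mathcal F_\infty$ contains all tuples of networks. The distance between two tuples is $\max_i\sup_{x\in\mathcal X}\|f_i(x)-\tilde f_i(x)\|$. We study $\mathcal F_\epsilon$ for small $\epsilon$, and its limit
$$
\mathcal F_{0+}(m)=\bigcap_{\epsilon>0}\overline{\mathcal F_\epsilon(m)} .
$$

View the network as a directed graph in which biases are edges leaving a constant node. The inputs and the constant node are the *sources*. Label each node *upstream* or *downstream*, with all sources upstream and all outputs downstream. The edges from upstream to downstream nodes form a *cut*. The last layer is one example, but a cut may run through several layers.

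Let $\mathcal H(m)$ be the set of tuples realized by parameters that agree on some cut and are arbitrary elsewhere. Let $J_{\rm cut}(m)$ be the infimum of the total risk over $\mathcal H(m)$.

Given a real function $s$ on the nodes that vanishes on sources and outputs, the *rescaling*
$$
\theta(u,v)\ \longmapsto\ e^{s(v)-s(u)}\,\theta(u,v) \tag{1}
$$
multiplies the activation of each node $v$ by $e^{s(v)}$, and so preserves $f$.

Suppose the tasks share a cut, and take $K>1$. For $v$ in layer $l$, put $s(v)=-l\log K$ if $v$ is upstream and $s(v)=(L-l)\log K$ if it is downstream. Every parameter outside the cut is then multiplied by at most $1/K$, and those on the cut remain shared. Let $\theta_g$ equal the shared values on the cut and zero elsewhere. Taking $K$ large gives
$$
\mathcal H(m)\subset\mathcal F_\epsilon(m)\qquad\text{for every }\epsilon>0. \tag{2}
$$

### A. An illustrative case of linear networks

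Consider the Gaussian example of [1], with sample means $\bar X,\bar Y$ of variance $\sigma^2$ and true means at distance $\epsilon_0$. Write each mean as a product $ab$, as in the scalar model of [9]. The parameters $(K,\bar X/K)$ and $(K,\bar Y/K)$ are feasible for large $K$. Hence cross-learning returns the sample means for every $\epsilon>0$, and its mean squared error is $\sigma^2$. At $\epsilon=0$ the error is $\sigma^2/2+\epsilon_0^2/4$. The continuous error curve of [1] has become a step.

More generally, remove the biases and nonlinearities, so that task $i$ computes a matrix $T_i\in\mathbb R^{Q\times P}$. Inclusion (2) still holds. Let $\operatorname{ncrank}(T_1,\dots,T_N)$ be the least $r_1+r_2$ for which
$$
T_i=AB_i+A_iB\quad\text{for all }i,\qquad A\in\mathbb R^{Q\times r_1},\quad B\in\mathbb R^{r_2\times P}. \tag{3}
$$
By a theorem of Fortin and Reutenauer [13], this is the rank of $\sum_i\xi_iT_i$ over the free skew field in the noncommuting variables $\xi_i$. Our proof uses only (3).

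**Claim 1.** *Consider linear networks whose smallest hidden width is $r$.*

*(i) If $L\ge3$, then $\mathcal F_\epsilon=\mathcal F_\infty$ for every $\epsilon>0$.*

*(ii) If $L=2$, then $\mathcal F_{0+}=\mathcal H=\{\operatorname{ncrank}\le r\}$. Every tuple in $\mathcal F_\epsilon$ is within $2\sqrt2\,\epsilon\|T_1\|^{1/2}+2\epsilon^2$ of this set, where $\|\cdot\|$ is the spectral norm.*

In words, a vanishing radius enforces consensus with one layer, low noncommutative rank with two, and nothing with three. For rational matrices the two-layer condition can be tested in polynomial time [14]. It is stronger than asking all linear combinations of the tasks to have rank at most $r$. For example, every $3\times3$ skew-symmetric matrix has rank at most two, but a basis of these matrices has noncommutative rank three.

To see (i), factor $T_i=U_iV_i$ with inner dimension $r$. Put $V_i$ in the first layer, $U_i$ in the last, and identities in between, all padded with zeros. The second layer is a shared cut, so (2) applies.

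For (ii), an upstream hidden unit shares its outgoing weights and a downstream one shares its incoming weights. Thus (3) describes exactly the cuts with $r_1$ upstream and $r_2$ downstream hidden units, and $\mathcal H=\{\operatorname{ncrank}\le r\}$. This set is closed. Indeed, (3) holds if and only if $(I-\Pi_1)T_i(I-\Pi_2)=0$ for all $i$, for some orthogonal projectors of ranks at most $r_1,r_2$, and such projectors form a compact set.

It remains to prove the distance bound. Write a feasible tuple as $T_i=U_iV_i$ with
$$
U_i=U_1+\Delta_i,\qquad V_i=V_1+E_i,\qquad \|\Delta_i\|^2+\|E_i\|^2\le4\epsilon^2 .
$$
Let $\tau=\|T_1\|^{1/2}$, and let $\Pi$ project $\mathbb R^r$ onto the right singular vectors of $U_1$ with singular value above $\tau$. Then $\|U_1(I-\Pi)\|\le\tau$. Since $\|U_1y\|\ge\tau\|\Pi y\|$ for all $y$, we also have $\|\Pi V_1\|\le\tau$. (If $\tau=0$, then $U_1V_1=0$ gives $\Pi V_1=0$ directly.) The matrices
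$$
\tilde T_i=U_1\Pi V_i+U_i(I-\Pi)V_1
$$
have the form (3) with $r_1+r_2=r$, and
$$
T_i-\tilde T_i=U_1(I-\Pi)E_i+\Delta_i\Pi V_1+\Delta_iE_i .
$$
The norm of the right side is at most $2\sqrt2\,\epsilon\tau+2\epsilon^2$. Together with closedness and (2), this proves (ii). ∎

## III. Cut Construction

The last proof rotates the hidden layer, which is not a symmetry of a ReLU network. Nevertheless, (2) has a converse at every depth. We write $2m+1$ for the widths $2m_l+1$.

**Claim 2.** *Every tuple in $\mathcal F_\epsilon(m)$ is within $\sqrt2(\epsilon^2/L)^{L/2}$ of a tuple in $\mathcal H(2m+1)$. Consequently, if $\ell$ is $\Lambda$-Lipschitz in the prediction, then for every $\epsilon>0$,*
$$
J_{\rm cut}(2m+1)-\sqrt2\,N\Lambda\,(\epsilon^2/L)^{L/2}\ \le\ J_{\rm CL}(\epsilon,m)\ \le\ J_{\rm cut}(m). \tag{4}
$$

The approximation error does not depend on the widths, the number of tasks or the size of the weights. The last point is essential, because the center may diverge as $\epsilon\to0$. The doubling of the width cannot be avoided in general.

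**Claim 3.** *For every $c\in[1,2)$ there are a two-layer architecture of width $m$ and $N$ finite datasets such that, with $\ell(y,y')=\|y-y'\|$, we have $J_{\rm CL}(\epsilon,m)=0$ for all $\epsilon>0$, while $J_{\rm cut}(\lfloor cm\rfloor)>0$.*

The doubling is unnecessary for nondegenerate networks. For a finite set $X\subset\mathcal X$, let $\Phi_X(\theta)=(f(x,\theta))_{x\in X}$, and put $D=S-\sum_lm_l$. Call $\theta$ *regular* if, for some $X$, no hidden preactivation vanishes on $X$ and the Jacobian of $\Phi_X$ at $\theta$ has rank $D$. This is the largest rank that rescaling allows, and corresponds to maximal functional dimension in [15]. See [15], [16] for architectures of every depth that attain it.

**Claim 4.** *For each architecture there is a Lebesgue-null set $Z\subset\mathbb R^S$ with the following property. If $\theta_1,\dots,\theta_N$ are regular and outside $Z$, then their tuple of functions lies in $\mathcal F_{0+}(m)$ if and only if it lies in $\mathcal H(m)$.*

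The hypothesis concerns each network separately, so it places no restriction on how the tasks are related.

In the proofs we use three facts about a nonempty semialgebraic set $G$ [17, Sec. 2.8]. Semialgebraic maps do not increase its dimension, $\dim\overline G=\dim G$, and $\dim(\overline G\setminus G)<\dim G$. In particular, the boundary of a semialgebraic set is null. The maps $\Phi_X$ are continuous and semialgebraic.

### A. A cut in the doubled network

To prove Claim 2, write the parameters of task $i$ as $W_i^l=W_g^l+\Delta_i^l$ and $b_i^l=b_g^l+\delta_i^l$. Let $d_l$ be the Euclidean norm of the block $(\Delta_i^l,\delta_i^l)$, so that $\sum_ld_l^2\le\epsilon^2$.

Hidden layer $l$ of the new network has three parts. The first consists of $m_l$ upstream units that compute the original activations $h_i^l$ with the task's own parameters. The second is a downstream unit with zero weights and bias one, which outputs the constant $1$. The third consists of $m_l$ downstream units that compute
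$$
z_i^1=[W_g^1x+b_g^1]_+,\qquad
z_i^l=\big[\,W_g^lh_i^{l-1}+b_g^l+\Delta_i^lz_i^{l-1}+\delta_i^l\cdot1\,\big]_+\quad(l\ge2).
$$
The term $\delta_i^l\cdot1$ comes from the constant unit in layer $l-1$. The output $z_i^L$ is given by the same formula without the nonlinearity.

The deviations $\Delta_i^l,\delta_i^l$ in this formula sit on edges between downstream nodes. The cut carries only $W_g^l$, $b_g^l$, zeros and ones. Hence the new tuple lies in $\mathcal H(2m+1)$.

For $l\ge2$, the preactivations of $h_i^l$ and $z_i^l$ differ by exactly $\Delta_i^l(h_i^{l-1}-z_i^{l-1})$, since the central weights cancel. As $[\cdot]_+$ is 1-Lipschitz,
$$
\|h_i^l-z_i^l\|\le d_l\,\|h_i^{l-1}-z_i^{l-1}\|,\qquad
\|h_i^1-z_i^1\|\le\|\Delta_i^1x+\delta_i^1\|\le\sqrt2\,d_1 .
$$
The outputs therefore differ by at most $\sqrt2\prod_ld_l$. This is at most $\sqrt2(\epsilon^2/L)^{L/2}$ by the inequality of arithmetic and geometric means. The left side of (4) follows, and the right side follows from (2). ∎

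### B. Necessity of the factor two

For Claim 3 we scale up a network that vanishes on the data, the device used in lazy training [18]. Take $P\ge2$ and $Q=P+1$, and write $x=(x_0,z)$ with $z\in\mathbb R^{P-1}$. Fix distinct $t_1,\dots,t_{m-1}\in(0,1/2)$. Let $\theta^0$ be the width-$m$ network
$$
f(x,\theta^0)=e_1\Big(1-[x_0+1]_++\frac1m\sum_{j<m}[z_1-t_j]_+\Big).
$$
Let $\Gamma\subset\mathcal X$ be the set where $\|z\|<1/2$, $z_1\ne t_j$ for all $j$, and $x_0=\frac1m\sum_j[z_1-t_j]_+$. On $\Gamma$ the network vanishes and no hidden preactivation does.

Up to constant factors, its partial derivatives in $(W^1,b^1,W^2)$ include
$$
e_1\mathbb 1[z_1>t_j],\qquad e_1z_p\mathbb 1[z_1>t_j],\qquad e_q[z_1-t_j]_+ ,
$$
for $j<m$, $p<P$ and $2\le q\le Q$. These $2P(m-1)$ functions are linearly independent on $\Gamma$, as one sees by crossing the thresholds in increasing order. Choose a finite $X\subset\Gamma$ on which they remain independent, and let $\mathcal T$ be their span on $X$.

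Let $\theta^K=(KW^1,Kb^1,KW^2,K^2b^2)$, built from $\theta^0$. For $x\in X$ and any direction $\delta$ with zero output-bias component,
$$
f(x,\theta^K+\delta/K)=K^2f(x,\theta^0+\delta/K^2)\ \longrightarrow\ \partial_\theta f(x,\theta^0)\,\delta\qquad(K\to\infty).
$$
Take $\theta_g=\theta^K$ and one direction $\delta$ per task. This shows that $J_{\rm CL}(\epsilon,m)=0$ for every $\epsilon>0$ and all labels in $\mathcal T^N$, a space of dimension $2NP(m-1)$.

Now consider a cut at width $n=\lfloor cm\rfloor$. Each hidden unit has $Q$ shared parameters and $Q$ free parameters per task, and the output bias is shared. There are finitely many cuts. Hence the labels with $J_{\rm cut}(n)=0$ form a semialgebraic set of dimension at most $(N+1)nQ+Q$.

Choose $P,m$ so large that $cm(P+1)<2P(m-1)$. For large $N$ we have $(N+1)nQ+Q<2NP(m-1)$, so some labels in $\mathcal T^N$ have $J_{\rm cut}(n)>0$. ∎

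### C. A cut in the original network

One direction of Claim 4 is (2). For the other, we first show that approximating networks converge up to rescaling, and then locate the cut.

Let $\Omega$ be the set of parameters in which the incoming vector of every hidden unit, bias included, has norm one. It is closed and semialgebraic, of dimension $D$. Any $\theta$ can be brought into $\Omega$ without changing its function by rescaling one layer at a time. If an incoming vector is zero, we replace it by zero weights and bias $-1$. The result is a rescaling of $\theta$ whenever it has no zero entry.

For finite $X$, define
$$
G_X=\Big\{\Big(\frac{\omega}{1+\|\omega\|},\ \Phi_X(\omega)\Big):\omega\in\Omega\Big\}.
$$
Let $B_X$ be the union of two sets: the second components of the points of $\overline{G_X}\setminus G_X$, and the values $\Phi_X(\omega)$ at those $\omega\in\Omega$ that have a zero entry. Then $B_X$ is semialgebraic and $\dim B_X<D$. Let $Z$ be the union of the boundaries of $\Phi_X^{-1}(B_X)$ over all $X$ with rational points. This is a null set.

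Suppose $\theta$ is regular and outside $Z$. By continuity, its regularity is witnessed by a rational $X$. Every neighborhood of $\theta$ has an image of dimension at least $D$, so $\theta$ is not interior to $\Phi_X^{-1}(B_X)$. It is not on the boundary either. Thus $\Phi_X(\theta)\notin B_X$. By the definition of $B_X$, any sequence $\omega^k\in\Omega$ with $\Phi_X(\omega^k)\to\Phi_X(\theta)$ is bounded, and its limit points have no zero entry.

Now let $(\{\theta_i^k\},\theta_g^k)$ be feasible for radii $\epsilon_k\to0$, with $f(\cdot,\theta_i^k)\to f(\cdot,\theta_i)$. Normalize $\theta_i^k$ to $\omega_i^k\in\Omega$. Along a subsequence $\omega_i^k\to\omega_i$, where $\omega_i$ has no zero entry and realizes $f(\cdot,\theta_i)$. For large $k$, the vector $\theta_i^k$ is therefore the rescaling (1) of $\omega_i^k$ by some $s_i^k$.

Pass to a further subsequence on which $|\theta_g^k(e)|$ converges in $[0,\infty]$ for every edge $e$. Let $C$ be the set of edges with nonzero limit. Outside $C$, the parameters of every task tend to zero.

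The product of the entries of $\theta_1^k$ along a path from a source to an output is invariant under (1). It converges to the corresponding product for $\omega_1$, which is nonzero. So every such path meets $C$. Label upstream the nodes that can be reached from a source without using $C$. No output is upstream, and the resulting cut is contained in $C$.

For $e=(u,v)\in C$, feasibility gives $\theta_i^k(e)/\theta_1^k(e)\to1$. Put $q_i^k=s_i^k-s_1^k$. It follows that $\omega_1(e)/\omega_i(e)>0$ and
$$
q_i^k(v)-q_i^k(u)\ \longrightarrow\ \log\frac{\omega_1(e)}{\omega_i(e)} .
$$
The vectors $(s(v)-s(u))_{(u,v)\in C}$, with $s$ vanishing on sources and outputs, form a linear subspace. That subspace is closed, so some $s_i$ attains these limits on all of $C$. Rescaling $\omega_i$ by $s_i$ makes it equal to $\omega_1$ on $C$. Hence the tuple lies in $\mathcal H(m)$. ∎

## IV. Consequences for Training

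### A. Width that voids the constraint

In hard sharing, a shared module that is too wide can prevent transfer [12]. We now ask how much width lets cross-learning reproduce $N$ *arbitrary* networks at every radius.

**Claim 5.** *Let $L=2$, and let $n^*$ be the least width $n$ with $\mathcal F_\infty(m)\subset\mathcal F_{0+}(n)$. Then*
$$
\frac{NQ}{N+Q-1}\,m\ \le\ n^*\ \le\ \min(N,Q+1)\,(m+1).
$$
*At any depth, widening only the last hidden layer to $\min(N,Q+1)(m_{L-1}+1)$ makes every tuple in $\mathcal F_\infty(m)$ feasible for every $\epsilon>0$.*

The two bounds differ by a factor of at most $2(1+1/m)$. For scalar outputs, roughly doubling one layer suffices for any number of tasks.

For the upper bounds, absorb the output bias into one more hidden unit with constant activation. By (2), it is enough to make the last layer shared. One way is to place the last hidden layers of all $N$ tasks side by side. Each task switches off the units of the others by giving them zero incoming parameters.

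Another way is to fix vectors $v_0,\dots,v_Q$ whose nonnegative combinations fill $\mathbb R^Q$. Consider a unit with preactivation $p$ and outgoing vector $a=\sum_q\lambda_qv_q$, where $\lambda_q\ge0$. Since $a[p]_+=\sum_qv_q[\lambda_qp]_+$, it can be replaced by $Q+1$ units with fixed outgoing vectors.

For the lower bound, fix $Nm$ distinct points $t_{ij}\in(-1,1)$, and consider the tasks
$$
f_i(x)=\sum_{j=1}^mc_{ij}\,[x_1-t_{ij}]_+,\qquad c_{ij}\in\mathbb R^Q .
$$
Suppose they are limits of width-$n$ networks that are feasible for radii tending to zero. We suppress the sequence index. On the line $x=te_1$, unit $u$ of task $i$ contributes $a_{iu}[w_{iu}t+b_{iu}]_+$. Its kink is at $\tau_{iu}=-b_{iu}/w_{iu}$, read as $\infty$ if $w_{iu}=0$.

Along a subsequence, all kinks converge in $\mathbb R\cup\{\infty\}$. Let $I_{ij}$ be the set of units with $\tau_{iu}\to t_{ij}$. On small fixed intervals just left and right of $t_{ij}$, the networks of task $i$ are eventually affine, and their slopes converge to those of $f_i$. Subtracting the two slopes gives
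$$
\sum_{u\in I_{ij}}a_{iu}|w_{iu}|\ \longrightarrow\ c_{ij}. \tag{5}
$$

Suppose a unit $u$ appears in (5) for two tasks $i\ne i'$. Then
$$
w_{iu}(\tau_{iu}-\tau_{i'u})=(b_{i'u}-b_{iu})+(w_{i'u}-w_{iu})\tau_{i'u}\ \longrightarrow\ 0 .
$$
The two kinks have different limits, so $w_{iu}\to0$. We may therefore replace $a_{iu}$ in (5) by the central vector $a_{gu}$.

After this replacement, every term of (5) has the form $\lambda_{iu}v_u$, with $\lambda_{iu}\in\mathbb R$ and a unit vector $v_u$ independent of $i$. For a unit that appears in only one task this holds trivially. Thus $(c_{ij})$ lies in the closure of a polynomial image of a semialgebraic set of dimension $n(N+Q-1)$. There are finitely many choices of the sets $I_{ij}$. Covering all of $\mathbb R^{NmQ}$ therefore requires $n(N+Q-1)\ge NmQ$. ∎

### B. Local minimizers

The parameters constructed in (2) are large. One might hope that a local method would instead settle at a small perturbation of the consensus solution. The next claim rules out local minimizers of that kind.

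**Claim 6.** *Let $(\{\theta_i\},\theta_g)$ be a local minimizer of (PCL) with $\epsilon>0$. Suppose $R_i$ is twice differentiable at $\theta_i$, with gradient $g_i$ and Hessian at most $\beta_iI$, where $\beta_i\ge0$. Let $\tilde g_i$ be $g_i$ without its output-bias entries. Then*
$$
\sum_{i:\,g_i\ne0}\frac{\|\tilde g_i\|^2}{\|g_i\|}\ \le\ 16\,\epsilon\sum_{i=1}^N\beta_i . \tag{6}
$$

In words, the constraint can resist weight gradients of order one only where the curvature is at least of order $1/\epsilon$. Suppose the risks are $C^2$ near a consensus solution at which some $\tilde g_i\ne0$. On a small neighborhood, the left side of (6) is bounded away from zero and the $\beta_i$ can be taken bounded. For all small $\epsilon>0$, that neighborhood contains no local minimizer.

To prove Claim 6, take $s=1$ on odd hidden layers and $s=2$ on even ones. Rescaling by $ts$ is a linear map $e^{tA}$ with $A$ diagonal. The diagonal entries have absolute value $1$ or $2$, except for zeros on the output bias.

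Write $\theta_i-\theta_g=\rho_iu_i$ with $\|u_i\|=1$ and $0\le\rho_i\le\epsilon$. If $g_i\ne0$, local optimality on the ball forces $\rho_i=\epsilon$ and $u_i=-g_i/\|g_i\|$. Consider the feasible curve
$$
\theta_g(t)=e^{tA}\theta_g,\qquad \theta_i(t)=\theta_g(t)+\rho_i\frac{e^{-tA}u_i}{\|e^{-tA}u_i\|}.
$$
By invariance under rescaling,
$$
R_i(\theta_i(t))=R_i(\theta_g+\xi_i(t)),\qquad \xi_i(t)=\rho_i\frac{e^{-2tA}u_i}{\|e^{-tA}u_i\|}.
$$
Put $\alpha_i=u_i^\top Au_i$ and $\gamma_i=\|Au_i\|^2$, so that $\alpha_i^2\le\gamma_i\le4$. Direct computation gives
$$
\|\xi_i'(0)\|^2=\rho_i^2(4\gamma_i-3\alpha_i^2)\le16\epsilon^2
$$
and
$$
g_i^\top\big(\xi_i(t)-\xi_i(0)\big)=-\epsilon\|g_i\|\big(\|e^{-tA}u_i\|-1\big)
=\epsilon\|g_i\|\Big(\alpha_it-\big(\gamma_i-\tfrac12\alpha_i^2\big)t^2\Big)+O(t^3).
$$
Expand each $R_i$ to second order and average the change of the objective at $t$ and $-t$. Local minimality yields
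$$
0\le\sum_i\Big(8\beta_i\epsilon^2-\tfrac12\epsilon\|g_i\|\gamma_i\Big).
$$
Since $\gamma_i\ge\|\tilde g_i\|^2/\|g_i\|^2$ whenever $g_i\ne0$, inequality (6) follows. ∎

### C. The image classifier

The experiment of [1] has four tasks and $4{,}911{,}745$ parameters per network. This count matches the common AlexNet variant without normalization layers, with two hidden fully connected layers of $256$ units and $65$ outputs.

For the last-layer cut, the proof of (2) uses one scale factor per layer, so it also applies to convolutions and pooling. In this architecture, any four networks that share their last layer can thus be rescaled to satisfy the constraint at every $\epsilon>0$. That layer has $16{,}705$ parameters, or $0.34\%$ of the total. By the construction in Claim 5, widening the last hidden layer to $1{,}028$ units admits any four networks of the original size.

These statements concern the optimization problem. The construction in (2) uses weights of order $\epsilon^{-(L-1)}$, which a training run of fixed length need not reach, and on a fixed compact parameter set the limit is consensus. In particular, we do not claim to explain the accuracy peak reported in [1] at $\epsilon=10^{-6}$.

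## V. Conclusion

We determined what the cross-learning constraint makes neural networks share. As the radius vanishes it enforces a common cut. This holds exactly for linear networks and nondegenerate ReLU networks, and up to an optimal factor of two in width for all fully connected ReLU networks. The coupling that remains is thus set by the architecture, and enough width removes it. Two questions remain open: the least width that voids the constraint in ReLU networks with three or more layers, and which cut, if any, projected gradient descent approaches in the long run.
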